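\documentclass{amsart}
\usepackage{amssymb}
\usepackage{amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title[Limits of Quantum Localization]{Limits of Quantum Localization
under Continuous Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum particle on the line with continuously observed coordinate is
considered in a smooth potential $V\geq0$. For regular initial states the
mean a posteriori dispersion of the coordinate is shown to be $O(t^{1/3})$,
whatever the potential.

For each $0<\alpha\leq1/3$ a smooth single well is constructed in which the
average of this dispersion over $[0,T]$ is eventually at least $cT^\alpha$,
for every initial state. Hence Belavkin's finite limit dispersions do not
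persist in general potentials, and the exponent $1/3$ is optimal.

Collapse to the stationary Gaussian packets of the free particle is proved,
in mean square, when $V$, $V'$ and $V''$ are $o(|x|^{1/3})$. An explicit
potential shows that $o$ cannot be replaced by $O$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

It has been known since the late eighties that continuous observation of the
coordinate stops the spreading of a free wave packet \cite{Di,BS}. In
\cite{Be} Belavkin obtained this effect from his quantum Kalman--Bucy filter.
The a posteriori state approaches a Gaussian of fixed shape, so that its
dispersions have finite limits although the a priori dispersions diverge. He
offered this as the quantitative explanation of why an observed particle is
seen to move along a trajectory. The calculation needs a quadratic
Hamiltonian and a Gaussian initial state.

The second restriction has since been removed. For the free particle, collapse
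from non-Gaussian states was studied by Kolokoltsov \cite{K98}, and almost
sure convergence was proved by Bassi, D\"urr and Kolb \cite{BDK}. Much less is
known about the first restriction. Kolokoltsov \cite{K95} developed a
scattering theory for decaying potentials. Halliwell and Zoupas \cite{HZ}
treated quadratic potentials, with complex noise, and discussed general ones
under the approximation that the packet is narrow on the scale of the
potential. The localization criteria of \cite{BHJ} rest on a similar
approximation. We know of no earlier confining potential for which the a
posteriori dispersion of the coordinate was shown to be unbounded.

In this article we find how far the two conclusions of Belavkin's example,
finite dispersions and Gaussian shape, extend to smooth potentials $V\geq0$ on
the line. Both answers are governed by the heating of the particle, whose mean
energy grows linearly under observation.

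Finiteness of the dispersions fails. What survives in every potential, for
initial vectors in the domains of the Hamiltonian and of $Q^2$, is the bound
$O(t^{1/3})$ on the mean dispersion of the coordinate (Theorem 1). Our main
result, Theorem 2, is that this order is attained in time average, and so is
every smaller positive power of $t$. The potentials are even wells, monotone
on each half-line and shaped like a staircase. In them the optimal filter
estimates the coordinate better than the constant guess $0$ by only a bounded
factor. The mechanism is the splitting of rays at a step, familiar from
semiclassical analysis \cite{Mi}. The point to be proved is that no state,
and hence no state which the observation may prepare, can escape it in a
suitable range of energies.

The Gaussian shape, on the other hand, requires no decay of the potential.
Collapse in mean square takes place from every initial state if $V,V',V''$
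are $o(|x|^{1/3})$ (Theorem 3). This covers smooth periodic potentials of any
depth. The exponent is exact (Theorem 4).

We do not claim that the lower bound of Theorem 2 holds at each time, or that
the convergence in Theorem 3 is almost sure. The construction of the dynamics
and two classical tools are collected in the Appendix.

\section{A posteriori dispersions in a potential field}

\noindent\textbf{2.1. Basic notation.} Let $\mathrm H=L^2(\mathbf R)$, $Q=x$,
$P=-i\,\dd/\dd x$ and $H=\frac12P^2+V$. Throughout, $V\in C^\infty(\mathbf R)$
and $V\geq0$. In suitable units of length and time the linear filtering
equation for the wave function is
\begin{equation}\label{lin}
\dd\chi_t=K\chi_t\,\dd t+Q\chi_t\,\dd Y_t,\qquad K=-iH-\tfrac12Q^2,\qquad
\chi_0=\psi_0,
\end{equation}
where $\|\psi_0\|=1$ and $Y$ is a Wiener process under a reference measure
$\mathbf P_0$. Write $\|\xi\|_0=(\E_0\|\xi\|^2)^{1/2}$. The equation is solved
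in Appendix 1 for $\psi_0\in\mathrm D:=\operatorname{dom}H\cap
\operatorname{dom}Q^2$. The linear map $\psi_0\mapsto\chi_t$ is isometric for
$\|\cdot\|_0$, and it is extended to $\mathrm H$ by continuity.

The law of the observed record up to time $t$ is
$\mathbf P=\|\chi_t\|^2\mathbf P_0$, with expectation $\E$. The a posteriori
state is $\psi_t=\chi_t/\|\chi_t\|$. We put
$\langle X\rangle_t=(\psi_t|X\psi_t)$ and define the dispersions, possibly
infinite, by
\[
\tau_t^2=\inf_q\|(Q-q)\psi_t\|^2,\qquad
\sigma_t^2=\inf_p\|(P-p)\psi_t\|^2 .
\]
Positive constants $c,C$ may depend on $V$ but not on $\psi_0$. The time after
which an estimate holds may depend on $\psi_0$.

For $\psi_0\in\mathrm D$ there is $t_0=t_0(\psi_0)$ such that (see Appendix 1)
\begin{gather}
\E\langle H\rangle_t=\langle H\rangle_0+\tfrac12t,\qquad
\|H\chi_t\|_0^2\leq\tfrac34(t+t_0)^2,\label{en}\\
\|Q^2\chi_t\|_0\leq C(t+t_0)^3,\qquad
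\|QP\chi_t\|_0\leq C(t+t_0)^2.\label{mom}
\end{gather}
Let $q_t=\langle Q\rangle_t$ and $p_t=\langle P\rangle_t$. By Girsanov's
theorem $W_t=Y_t-2\int_0^tq_r\,\dd r$ is a Wiener process under $\mathbf P$,
and the Ito formula gives the a posteriori equation
\begin{equation}\label{post}
\dd\psi_t=\big(-iH-\tfrac12(Q-q_t)^2\big)\psi_t\,\dd t+(Q-q_t)\psi_t\,\dd W_t .
\end{equation}

To pass from $\mathrm D$ to $\mathrm H$ we use the following \emph{continuity
principle}. If $d:\mathrm H\to\mathbf R_+$ is $L$-Lipschitz and
$d(\lambda u)=|\lambda|d(u)$, then
$(\E\,d(\psi_t)^2)^{1/2}=\|d(\chi_t)\|_0$ is an $L$-Lipschitz function of
$\psi_0$ for every $t$.

\medskip
\noindent\textbf{2.2. The universal bound.} Let $\psi_0\in\mathrm D$. Apply the
Ito formula to the expectations of bounded truncations of $Q$ and $Q^2$, and
remove the truncation by (\ref{en}), (\ref{mom}). This gives
\begin{equation}\label{q}
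\dd q_t=p_t\,\dd t+2\tau_t^2\,\dd W_t,\qquad
\frac{\dd}{\dd t}\E\langle Q^2\rangle_t=2\E\re(Q\psi_t|P\psi_t).
\end{equation}
Subtracting the derivative of $\E q_t^2$, we get the usual moment equation
(compare \cite{HZ}) and its consequence
\begin{align}
\frac{\dd}{\dd t}\E\tau_t^2+4\E\tau_t^4
&=2\E\re\big((Q-q_t)\psi_t|(P-p_t)\psi_t\big)\notag\\
&\leq2(\E\tau_t^2)^{1/2}(\E\sigma_t^2)^{1/2}.\label{ric}
\end{align}

\begin{theorem}
For every smooth $V\geq0$ and every unit $\psi_0\in\mathrm D$,
\[
\E\sigma_t^2\leq t+2\langle H\rangle_0,\qquad
\E\tau_t^2\leq\max\Big\{\tau_0^2,
\Big(\frac{t+2\langle H\rangle_0}{4}\Big)^{1/3}\Big\}.
\]
\end{theorem}

\textsc{Proof.} The first bound follows from $P^2\leq2H$ and (\ref{en}). Fix
$t$ and let $m=t+2\langle H\rangle_0$. By (\ref{ric}) the function
$v(r)=\E\tau_r^2$ satisfies $v'\leq2\sqrt{mv}-4v^2$ on $[0,t]$. It therefore
decreases whenever $v>(m/4)^{1/3}$. Theorem 1 is proved.

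\medskip
\noindent\textbf{2.3. Comparison with the unobserved motion.} Over a short
time the observation hardly affects a narrow packet.

\begin{proposition}
Let $\psi_0\in\mathrm D$ and $u_r=e^{-i(r-t)H}\psi_t$ for $r\geq t$. Then
\begin{equation}\label{comp}
\E\|\psi_s-u_s\|^2\leq\E\int_t^s\|(Q-q_r)u_r\|\,\tau_r\,\dd r,\qquad s\geq t .
\end{equation}
\end{proposition}

\textsc{Proof.} Since $i[H,Q]=P$ and the energy of $u_r$ is conserved,
\begin{equation}\label{speed}
\|(Q-q_t)u_r\|\leq\tau_t+(r-t)(2\langle H\rangle_t)^{1/2}.
\end{equation}
In particular $u_r\in\operatorname{dom}Q$. By (\ref{post}) the process
$(u_r|\psi_r)$ has the drift $-\frac12((Q-q_r)u_r|(Q-q_r)\psi_r)$ and a
diffusion coefficient bounded by $\tau_r$. It remains to take the expectation
of $\|\psi_s-u_s\|^2=2-2\re(u_s|\psi_s)$.

\section{Delocalization in a staircase well}

\noindent\textbf{3.1. The potential.} Fix $0<\alpha\leq1/3$ and put
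$b=8^\alpha\in(1,2]$.

\medskip
\noindent\textbf{Definition 1.} A \emph{staircase of exponent} $\alpha$ is a
smooth even function $V$, nondecreasing on $\mathbf R_+$, such that $V=1$ on
$[0,b]$ and
\[
V(x)=64^n\quad\text{for}\quad b^n+(b-1)16^{-n}\leq x\leq b^{n+1},\qquad
n=1,2,\ldots
\]
Since $b^{2/\alpha}=64$, such a potential is comparable to $1+|x|^{2/\alpha}$.
For $\alpha=1/3$ it is a sextic well cut into terraces.

\begin{theorem}
Let $V$ be a staircase of exponent $\alpha\in(0,1/3]$. There is $c>0$ such
that for every unit $\psi_0\in\mathrm H$
\begin{equation}\label{main}
\liminf_{T\to\infty}\frac1{T^{1+\alpha}}\int_0^T\E\tau_t^2\,\dd t\geq c .
\end{equation}
If $\psi_0\in\mathrm D$, this order is exact:
$\E\tau_t^2\leq\E\langle Q^2\rangle_t=O(t^\alpha)$. If moreover $\alpha=1/3$,
then $\liminf T^{-2}\int_0^T\E\sigma_t^2\,\dd t>0$, so that both orders of
growth in Theorem 1 are attained in the same potential.
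\end{theorem}

At times of order $64^n$ the energy is of order $64^n$. We therefore rescale
length and time by $x=b^ny$ and $t=(b/8)^ns$. The unobserved evolution becomes
$e^{-isH_n/h}$, where
\[
H_n=64^{-n}H=-\frac{h^2}2\frac{\dd^2}{\dd y^2}+V_n(y),\qquad h=(8b)^{-n},
\qquad V_n(y)=64^{-n}V(b^ny).
\]
Apart from transition zones of length $O(2^{-n}h)=o(h)$, the function $V_n$
equals $1/64$ on $I_{\rm l}=(1/b,1)$, equals $1$ on $I_{\rm r}=(1,b)$, and is
at least $64$ for $|y|>b$. Also $V_n\leq1$ on $[-b,b]$, and
$y^6\leq C(1+V_n(y))$ uniformly in $n$. We assume below that $n$ is large.

\medskip
\noindent\textbf{3.2. The eigenfunctions.} By Sturm's theory the spectrum of
$H_n$ is discrete and simple, and the eigenfunctions are alternately even and
odd.

\begin{proposition}
Let $E_j$ be the eigenvalues of $H_n$ in $[2,63]$, with real normalized
eigenfunctions $e_j$. There are $c,C,\gamma>0$, independent of $n$, such that
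\[
c\leq e_j(y)^2+h^2e_j'(y)^2\leq C\quad(|y|\leq b),\qquad
|E_j-E_k|\geq\gamma h\quad(j\neq k).
\]
\end{proposition}

\textsc{Proof.} Omit the index $j$. On $[-b,b]$ we have $1\leq E-V_n\leq63$,
so $w=\frac12h^2e'^2+(E-V_n)e^2$ satisfies $|w'|=|V_n'|e^2\leq|V_n'|w$. The
variation of $V_n$ on this interval is at most $2$. Hence $e^2+h^2e'^2$ is
comparable there to one number $m$. By the differential equation this remains
true up to the end $b'=b+o(h)$ of the next transition zone.

On the flat part of $I_{\rm r}$ the function $e$ is a sinusoid of period
$O(h)$, so $\int_{-b}^be^2$ is comparable to $m$. Beyond $b'$ we have
$V_n-E\geq1$, and
\[
\int_{b'}^\infty e^2\leq\int_{b'}^\infty\big(\tfrac12h^2e'^2+(V_n-E)e^2\big)
=-\tfrac12h^2e(b')e'(b')=O(hm).
\]
The normalization now gives $c\leq m\leq C$.

Of two consecutive eigenfunctions let $e_j$ be the even and $e_k$ the odd one.
The Wronskian identity on $\mathbf R_+$ gives
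\[
\tfrac12h^2|e_j(0)e_k'(0)|=|E_j-E_k|\,\Big|\int_0^\infty e_je_k\Big|
\leq|E_j-E_k| .
\]
Both $|e_j(0)|$ and $h|e_k'(0)|$ are bounded below by the first part, which
proves the gap.

\medskip
\noindent\textbf{3.3. Splitting of packets.} For $M\geq3$ put
\[
\vartheta_M(y)=\max\{-M,\min\{y,M\}\},\qquad
d_M(u)=\min_{|q|\leq M}\|(\vartheta_M-q)u\| .
\]
The functional $d_M$ is homogeneous and $2M$-Lipschitz. On a unit vector it is
the standard deviation of $\vartheta_M(y)$, which does not exceed that of $y$.

\begin{proposition}
There are $S,c>0$ such that, uniformly in $u\in\mathrm H$ as $n\to\infty$,
\[
\int_0^Sd_3(e^{-isH_n/h}u)^2\,\dd s\geq
c\,\|1_{[3,60]}(H_n)u\|^2-o(1)\|u\|^2 .
\]
\end{proposition}

\textsc{Proof.} Take $S=2+7/\gamma$ and write $u_s=e^{-isH_n/h}u$.

\emph{Reduction to one energy.} The commutator of $\vartheta_3$ with
$(H_n+1)^{-1}$ has norm $O(h)$. Every continuous $f$ of compact support is a
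uniform limit on $\mathbf R_+$ of polynomials in $(E+1)^{-1}$. Hence
$\|[\vartheta_3,f(H_n)]\|\to0$ and
\begin{equation}\label{cut}
d_3(f(H_n)u)\leq\|f\|_\infty d_3(u)+o(1)\|u\| .
\end{equation}
Take $1_{[3,60]}\leq f\leq1_{[2,63]}$. We see that it suffices to bound the
integral away from zero for unit vectors with spectral support in $[2,63]$.

Suppose that it tends to zero for such vectors $u=u^{(n)}$ along a
subsequence. Given $\epsilon>0$, choose finitely many continuous $f_k$ with
supports of diameter at most $\epsilon$ and $\sum f_k^2=1$ on $[2,63]$. One of
the vectors $f_k(H_n)u$ has norm bounded below in terms of $\epsilon$. By
(\ref{cut}) its normalization can replace $u$. By a diagonal choice we may
thus assume that the spectral supports shrink to a point $E\in[2,63]$.

The functions $s\mapsto(u_s|\vartheta_3u_s)$ have derivatives bounded by
$\|h\partial_yu_s\|\leq\sqrt{126}$. Along a subsequence they converge
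uniformly to a continuous function $q$, and then
\begin{equation}\label{graph}
\int_0^S\!\!\int(\vartheta_3(y)-q(s))^2|u_s(y)|^2\,\dd y\,\dd s\to0 .
\end{equation}
We shall show that $q$ has to take two values at the same time.

\emph{Four waves at the step $y=1$.} Let $\nu$ run over the pairs
$(\iota,\pm)$ with $\iota\in\{{\rm l},{\rm r}\}$, and put
\[
\kappa_{{\rm l}\pm}(E)=\pm\sqrt{2(E-1/64)},\qquad
\kappa_{{\rm r}\pm}(E)=\pm\sqrt{2(E-1)} .
\]
Without an argument, $\kappa_\nu$ denotes the value at the limit energy. These
four numbers are distinct and nonzero. On the flat part of $I_\iota$,
\[
e_j(y)=\sum_\pm a_j^{\iota\pm}\exp\{i\kappa_{\iota\pm}(E_j)(y-1)/h\},
\]
and $c\leq\sum_\nu|a_j^\nu|^2\leq C$ by Proposition 2. The pair $(e_j,he_j')$
changes by $o(1)$ across the transition zone. So, uniformly over the indices
in the expansion $u=\sum\beta_je_j$,
\begin{equation}\label{match}
\sum_\pm a_j^{{\rm l}\pm}\binom{1}{\kappa_{{\rm l}\pm}}
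=\sum_\pm a_j^{{\rm r}\pm}\binom{1}{\kappa_{{\rm r}\pm}}+o(1).
\end{equation}

Let $U^\nu(s)=\sum_j\beta_ja_j^\nu e^{-iE_js/h}$. The frequencies $E_j/h$ are
$\gamma$-separated, so Ingham's inequalities (Appendix 3) apply. By the upper
inequality we may assume that $|U^\nu(s)|^2\dd s$ converges vaguely to a
measure $m^\nu$. By the lower one, some $s_0\in[1,S-1]$ lies in the support of
at least one $m^\nu$.

Any two of the four columns in (\ref{match}) are linearly independent. By the
upper inequality again, any two of the functions $U^\nu$ are therefore fixed
linear combinations of the other two, up to $o(1)$ in $L^2(0,S)$. If two of
the measures vanished near $s_0$, all four would. Consequently \emph{$s_0$ lies
in at least three of the four supports.}

\emph{Each wave draws a ray.} Fix $\nu=(\iota,\pm)$ and nonnegative
$\phi\in C_c^\infty(\mathbf R)$, $\rho\in C_c^\infty(I_\iota)$. Put
$\Phi(s,y)=\phi(s-(y-1)/\kappa_\nu)\rho(y)$. We claim that
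\begin{equation}\label{ray}
\liminf\iint\Phi\,|u_s(y)|^2\,\dd y\,\dd s\geq
\int\phi\,\dd m^\nu\int\rho\,\dd y .
\end{equation}
On the support of $\rho$ write $u_s(y)=u^\nu+u^{\nu'}$ according to the two
exponentials in $e_j$, where $\nu'=(\iota,\mp)$. Let
$\lambda_{jk}=(E_j-E_k)/h$ and
$\hat\phi(\lambda)=\int\phi(s)e^{-i\lambda s}\dd s$. For
$\mu\in\{\nu,\nu'\}$,
\begin{gather*}
\iint\Phi\,u^\nu\overline{u^\mu}\,\dd y\,\dd s
=\sum_{j,k}\beta_ja_j^\nu\,\overline{\beta_ka_k^\mu}\,\hat\phi(\lambda_{jk})
\int\rho(y)e^{i(y-1)\Omega_{jk}}\dd y,\\
\Omega_{jk}=\frac{\kappa_\nu(E_j)-\kappa_\mu(E_k)}h
-\frac{\lambda_{jk}}{\kappa_\nu}.
\end{gather*}
If $\mu=\nu$, then $|\Omega_{jk}|\leq o(1)|\lambda_{jk}|$ uniformly, because
$\dd\kappa_\nu/\dd E=1/\kappa_\nu$. If $\mu=\nu'$, then
$|\Omega_{jk}|\geq c/h$, and the last integral is uniformly $o(1)$. The gap
gives $\sum_k(1+|\lambda_{jk}|)|\hat\phi(\lambda_{jk})|\leq C_\phi$. By Schur's
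test the sum is $\int\phi|U^\nu|^2\int\rho+o(1)$ in the first case and $o(1)$
in the second. Dropping the term $|u^{\nu'}|^2$ we obtain (\ref{ray}).

Suppose that $s_0\in\operatorname{supp}m^\nu$. Then (\ref{graph}) and
(\ref{ray}), applied to $\phi$ and $\rho$ of small support, force
\[
q(s_0+r)=1+\kappa_\nu r\qquad\text{whenever}\quad
|r|<1,\quad 1+\kappa_\nu r\in I_\iota .
\]
For the outgoing waves ${\rm l}-$ and ${\rm r}+$ this applies to all small
$r>0$. For the incoming waves ${\rm l}+$ and ${\rm r}-$ it applies to all
small $r<0$. Any three waves include one of these two pairs, so that
$q(s_0+r)$ is both less and greater than $1$ for some $r$. This contradiction
proves the proposition.

\medskip
\noindent\textbf{3.4. Proof of Theorem 2.} Let first $\psi_0\in\mathrm D$, and
let $t=\theta\,64^n$ belong to $\mathcal T_n=[16\cdot64^n,24\cdot64^n]$. By
(\ref{en}),
\[
\E\big\langle(H_n-3)(60-H_n)\big\rangle_t\geq
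\tfrac{63}2\theta-\tfrac34\theta^2-180-o(1)\geq131 .
\]
Since $(E-3)(60-E)\leq813\cdot1_{[3,60]}(E)$, it follows that
\begin{equation}\label{good}
\E\|1_{[3,60]}(H_n)\psi_t\|^2\geq1/7 .
\end{equation}

Consider the window of rescaled length $S$ which starts at $t$. For
$0\leq s\leq S$ denote the a posteriori state by $\tilde\psi_s$ and its
standard deviation in $y$ by $\tilde\tau_s$. Put
\[
u_s=e^{-isH_n/h}\psi_t,\qquad\epsilon=\E\int_0^S\tilde\tau_s^2\,\dd s .
\]
By (\ref{en}) and $y^6\leq C(1+V_n)$, both $\E\|y^3\tilde\psi_s\|^2$ and
$\E\|y^3u_s\|^2$ are at most $C$. The rescaling produces the factor
$b^{2n}(b/8)^n=(b/2)^{3n}\leq1$ on the right of (\ref{comp}). Thus
$\E\|\tilde\psi_s-u_s\|^2\leq C\sqrt\epsilon$. Furthermore
$d_3(u_s)\leq\tilde\tau_s+6\|\tilde\psi_s-u_s\|$. Proposition 3 and
(\ref{good}) now give
\[
c/7-o(1)\leq2\epsilon+C\sqrt\epsilon .
\]
So $\epsilon$ is bounded below, uniformly in $t\in\mathcal T_n$ and in large
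$n$, by a constant independent of $\psi_0$.

Since $\tilde\tau_s\leq d_M(\tilde\psi_s)+M^{-2}\|y^3\tilde\psi_s\|$, the same
holds with $d_M(\tilde\psi_s)$ in place of $\tilde\tau_s$, for some $M$
depending only on $V$. Adding over consecutive windows, we obtain
\begin{equation}\label{block}
\liminf_{n\to\infty}\frac1{|\mathcal T_n|}\int_{\mathcal T_n}
\E\,d_M(\psi_t)^2\,\dd t\geq c,
\end{equation}
where $d_M$ is taken in the variable $y=b^{-n}x$. By the continuity principle
the square root of this average is $2M$-Lipschitz in $\psi_0$ for every $n$.
Hence (\ref{block}) holds for every unit $\psi_0\in\mathrm H$. Now
$\tau_t^2\geq64^{\alpha n}d_M(\psi_t)^2$, and (\ref{main}) follows on taking
the largest $n$ with $\mathcal T_n\subset[0,T]$.

For $\psi_0\in\mathrm D$, Jensen's inequality gives
$\E\langle Q^2\rangle_t\leq C(\E\langle H\rangle_t)^\alpha=O(t^\alpha)$.
Finally let $\alpha=1/3$ and $Z=\int_0^T\E\tau_t^2\,\dd t\geq cT^{4/3}$.
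Integration of (\ref{ric}) gives
\[
4Z^2/T\leq\tau_0^2+2\Big(Z\int_0^T\E\sigma_t^2\,\dd t\Big)^{1/2}.
\]
For large $T$ the last integral is therefore at least $Z^3/T^2\geq c^3T^2$.
Theorem 2 is proved.

\medskip
\noindent\textbf{Remark 1.} The growth is not caused by rare records. Since
$d_M\leq M$ on unit vectors, (\ref{block}) shows that $\tau_t^2\geq ct^\alpha$
with probability bounded below, on a set of times of positive lower density.

\section{The threshold of Gaussian collapse}

\noindent\textbf{4.1. Preliminaries.} In our units the stationary packets of
the free particle found in \cite{Di,Be} are the multiples of
\[
g_a(x)=\exp\{-\tfrac12(1-i)x^2+iax\},\qquad a\in\mathbf C .
\]
They have $\tau^2=1/2$ and $\sigma^2=1$. They are the eigenvectors, with
eigenvalue $a$, of $A=P-(1+i)Q$, and $[A,A^*]=2$. The use of such an operator
to measure collapse is taken from \cite{HZ,Ba}.

Let $\mathcal G$ be the set of all multiples of the $g_a$. It is invariant
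under translations of phase space. It is closed, since $g_a/\|g_a\|$ tends
weakly to $0$ as $a\to\infty$. The distance
$\Delta(u)=\operatorname{dist}(u,\mathcal G)$ is homogeneous and
$1$-Lipschitz. By the continuity principle it suffices to prove the two
theorems below for $\psi_0\in\mathrm D$, which we now assume.

In this section $V,V',V''$ are $O(|x|^{1/3})$ at infinity. By (\ref{mom}), for
a continuous function $w$ of the coordinate and $j=1,2,3$,
\begin{equation}\label{weight}
w=O(|x|^{j/3})\quad\Longrightarrow\quad
\sup_{t\leq T}\|w\chi_t\|_0=O(T^{j/2}),
\end{equation}
and likewise with $o$ in place of $O$.

We say that a process $\xi$ has \emph{sources} $(f,k)$ if
\[
\dd\xi=(K\xi+f-Qk)\,\dd t+(Q\xi+k)\,\dd Y .
\]
Then $\|\xi\|^2$ has the drift $2\re(\xi|f)+\|k\|^2$ (Appendix 2). If
$f=-(1+i)\xi+f_1$, this drift is at most $-\|\xi\|^2+\|f_1\|^2+\|k\|^2$.
Stopping and Fatou's lemma give in this case
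\begin{equation}\label{damp}
\|\xi_T\|_0^2\leq e^{-T}\|\xi_0\|^2
+\int_0^Te^{t-T}\big(\|f_1(t)\|_0^2+\|k(t)\|_0^2\big)\,\dd t .
\end{equation}
If $\xi$ has sources $(f,0)$, then commuting an operator $X$ with $K$ and $Q$
shows that $X\xi$ has sources
\begin{equation}\label{rule}
\big(Xf+\mathcal L(X)\xi,\ [X,Q]\xi\big),\qquad
\mathcal L(X)=i[H,X]-\tfrac12[Q,[Q,X]] .
\end{equation}
We shall also use the identities
\begin{equation}\label{comm}
i[H,w]=Pw'+\tfrac i2w'',\qquad
i[H,Pw]=2Hw'-2Vw'-V'w+\tfrac i2Pw'' .
\end{equation}

For $z>0$ put $G=(H+z)^{-1}$ and $F=HG=1-zG$. Then
$\|G^{1/2}P\|\leq\sqrt2$ and $[Q,G]=-iGPG$. We call \emph{slow} any fixed
noncommutative polynomial in $zG$ and $z^{1/2}GP$, for instance $F$. Slow
operators are bounded uniformly in $z$, and $z^{1/2}[Q,\cdot\,]$ maps them to
slow operators. Thus each commutation with $Q$ gains a factor $z^{-1/2}$.

The next estimate says that low energies are improbable.

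\begin{proposition}
For all $z,T>0$ one has $\E\langle z(H+z)^{-1}\rangle_T\leq(z/2T)^{1/5}$.
\end{proposition}

\textsc{Proof.} Let $G_0=(\frac12P^2+z)^{-1}$. Since $G\leq G_0$, we have
$PGP\leq2-2zG_0\leq2-2zG$. Therefore
\[
\mathcal L(G)=GPGPG-\tfrac12G^2\leq\tfrac32G^2-2zG^3 .
\]
Now replace $z$ by $z_t=z+2(T-t)$ in $G$. Then
\[
(\partial_t+\mathcal L)(z_t^{4/5}G)\leq
z_t^{-1/5}G\big(-\tfrac85+\tfrac72z_tG-2(z_tG)^2\big)\leq0,
\]
because the quadratic polynomial has negative discriminant. So
$\E\langle z_t^{4/5}G\rangle_t$ does not increase. At $t=0$ it is at most
$(2T)^{-1/5}$, which proves the proposition.

\medskip
\noindent\textbf{4.2. Collapse below the threshold.}

\begin{theorem}
Let $V\geq0$ be smooth, with $|V|+|V'|+|V''|=o(|x|^{1/3})$ as $|x|\to\infty$.
Then $\E\Delta(\psi_t)^2\to0$ as $t\to\infty$ for every unit
$\psi_0\in\mathrm H$.
\end{theorem}

\textsc{Proof.} Feed the record into the stationary linear filter of the free
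particle,
\[
\dd a_t=-(1+i)a_t\,\dd t-i\,\dd Y_t,\qquad a_0=0,
\]
and put $\eta=(A-a)\chi$. We have $[A,Q]=-i$ and $[A,K]=-V'-(1+i)P+iQ$. The
Ito product rule shows that $\eta$ has sources $(-(1+i)\eta-V'\chi,0)$. By
(\ref{weight}) and (\ref{damp}),
\begin{equation}\label{eta}
\sup_{t\leq T}\|\eta_t\|_0=o(T^{1/2}).
\end{equation}

The force $V'$ need not be small, but at high energy it is nearly a time
derivative. Take $z=T$ and $R=\frac12GPV$. By (\ref{comm}),
\[
i[H,R]=FV'+\tfrac12G\big(\tfrac i2PV''-3VV'\big).
\]
By (\ref{rule}) the process $\zeta=F\eta+R\chi$ has sources
$(-(1+i)\zeta+f_1,k)$ with
\[
f_1=\big((1+i)R+\mathcal L(R)-FV'\big)\chi+\mathcal L(F)\eta,\qquad
k=[R,Q]\chi+[F,Q]\eta .
\]
Every term here, and also $R\chi$, is a uniformly bounded operator applied to
one of
\[
T^{-1/2}V\chi,\qquad T^{-1/2}V''\chi,\qquad T^{-1}VV'\chi,\qquad
T^{-1/2}\eta .
\]
These tend to zero in $\|\cdot\|_0$, uniformly on $[0,T]$. Since $\zeta_0$ is
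bounded, (\ref{damp}) gives $\|\zeta_T\|_0\to0$, and so $\|F\eta_T\|_0\to0$.

It remains to remove $F$. We work at time $T$ under $\mathbf P$, and the
symbols $O,o$ now refer to bounds in probability. Write $\psi=\psi_T$,
$a=a_T=\hat p-(1+i)\hat q$ with real $\hat p,\hat q$, and $v=(A-a)\psi$. We
have shown that $\|v\|=o(T^{1/2})$ and $\|Fv\|=o(1)$. Put
\[
N=(A-a)(A-a)^*=\big(P-\hat p-(Q-\hat q)\big)^2+(Q-\hat q)^2+1,\qquad
B=N^{-1/2}.
\]
The operator $(A-a)^*N^{-1}(A-a)$ is the projection onto $g_a^\perp$. Hence
$\Delta(\psi)\leq\|Bv\|$. The operators $B$, $(Q-\hat q)B$ and $(P-\hat p)B$
have norm at most $2$, and $\|B^{-1}\psi\|^2=\|v\|^2+2=o(T)$. Together with
(\ref{en}) and (\ref{mom}) this gives $\hat p=O(T^{1/2})$,
$\hat q=O(T^{3/2})$ and $\|VB\|=O(T^{1/2})$.

For the number $\varphi=\hat p^2/(\hat p^2+2T)$ we have
\[
F-\varphi=(1-\varphi)G\big(\tfrac12(P+\hat p)(P-\hat p)+V\big).
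\]
Thus $\|(F-\varphi)B\|=\|B(F-\varphi)\|=O(T^{-1/2})$. It follows that
\[
\varphi\|Bv\|\leq\|Fv\|+\|B(F-\varphi)\|\,\|v\|=o(1),\qquad
\|(F-\varphi)\psi\|=o(1).
\]
Finally, $\|F\psi\|\geq\frac\delta{1+\delta}\|1_{[\delta T,\infty)}(H)\psi\|$
for every $\delta>0$, and Proposition 4 gives
$\E\|1_{[0,\delta T)}(H)\psi\|^2\leq2\delta^{1/5}$. Hence $\|F\psi\|$, and with
it $\varphi$, is bounded away from zero in probability. So $\Delta(\psi_T)\to0$
in probability, and $\Delta(\psi_T)\leq1$. Theorem 3 is proved.

\medskip
\noindent\textbf{4.3. Failure at the threshold.}

\begin{theorem}
Let $V(x)=(1+x^2)^{1/6}(1+\sin x)$, so that $V$ and all its derivatives are
$O(|x|^{1/3})$. There is $c>0$ such that
$\limsup_{t\to\infty}\E\Delta(\psi_t)^2\geq c$ for every unit
$\psi_0\in\mathrm H$.
\end{theorem}

\textsc{Proof.} \emph{The particle travels as far as a free one.} We need a
nearly conserved substitute for the momentum. It is supplied by the recursion
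which generates the Lax operators of the Korteweg--de Vries hierarchy
\cite{La}. For $J(w)=Pw-\frac i2w'$, (\ref{comm}) gives
\[
i[H,J(w)]=2Hw'-\Lambda w,\qquad\Lambda w=2Vw'+V'w-\tfrac14w''' .
\]
The functions $w_1=\frac12V$ and $w_2=\frac38V^2-\frac1{16}V''$ satisfy
$2w_1'=\Lambda1$ and $2w_2'=\Lambda w_1$. With $z=T$ put
\[
X=T^{1/2}G^3\big(H^2P+HJ(w_1)+J(w_2)\big),\qquad X_0=T^{1/2}F^2GP .
\]
The commutator telescopes to $i[H,X]=-T^{1/2}G^3\Lambda w_2$, and
$\Lambda w_2=O(|x|)$. The operator $X_0$ is slow. The difference $X-X_0$ is a
sum of slow operators multiplied on the right by $T^{-1}w_1$,
$T^{-3/2}w_1'$, $T^{-2}w_2$ and $T^{-5/2}w_2'$. By (\ref{weight}), for
$t\leq T$,
\[
\|X\chi_t\|_0\leq C,\qquad\|(X-X_0)\chi_t\|_0\leq CT^{-1/2},\qquad
\|\mathcal L(X)\chi_t\|_0\leq C/T .
\]
The process $Q\chi$ has sources $(P\chi,0)$. By polarization,
\[
\frac{\dd}{\dd t}\E_0\re(Q\chi|X\chi)
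=\E_0\re\big[(P\chi|X\chi)+(Q\chi|\mathcal L(X)\chi)\big].
\]
Integrating, and writing $\xi=P\chi$, we get
\begin{equation}\label{virial}
T^{1/2}\int_0^T\|FG^{1/2}\xi_t\|_0^2\,\dd t
\leq C\sup_{t\leq T}\|Q\chi_t\|_0+CT .
\end{equation}

Let $T/2\leq t\leq T$. By (\ref{en}) and (\ref{weight}),
$m:=\|\xi_t\|_0^2=t+O(T^{1/2})$ and $\|P\xi_t\|_0\leq CT$. By H\"older's
inequality and (\ref{mom}), $\|V^{1/2}\xi_t\|_0^2\leq CT^{3/2}$. Hence
$\|G^{-1/2}\xi_t\|_0\leq CT$. On the other hand $F\geq P^2/(P^2+2T)$, so that
Jensen's inequality gives
\[
\frac{m^2}{m+2T}\leq\E_0(\xi_t|F\xi_t)
\leq\|FG^{1/2}\xi_t\|_0\,\|G^{-1/2}\xi_t\|_0 .
\]
Thus $\|FG^{1/2}\xi_t\|_0\geq c$. By (\ref{virial}) there are arbitrarily
large $t$ with $\|Q\chi_t\|_0\geq ct^{3/2}$. We consider only such $t$.

By Theorem 1 and (\ref{mom}), $\E q_t^2\geq ct^3$ and $\E q_t^4\leq Ct^6$. By
the Paley--Zygmund and Chebyshev inequalities, with probability at least $c$,
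\begin{equation}\label{event}
ct^{3/2}\leq|q_t|\leq Ct^{3/2},\qquad\|P\psi_t\|\leq Ct^{1/2},\qquad
\tau_t\leq t .
\end{equation}

\emph{A Gaussian at this distance is deformed at once.} Suppose that
(\ref{event}) holds and $\Delta(\psi_t)\leq1/4$. Choose a unit
$g\in\mathcal G$ with $\|\psi_t-g\|\leq2\Delta(\psi_t)$, and let
$(\hat q,\hat p)$ be its mean coordinate and momentum. Since
$|(g|\psi_t)|\geq1/2$, the symmetry of $Q$ and $P$ gives
$|\hat q-q_t|\leq2(\tau_t+1)$ and $|\hat p|\leq2(\|P\psi_t\|+1)$. Put
$\delta=\epsilon t^{-1/2}$, with a constant $\epsilon$ so small that
$|\hat p|\delta\leq1$.

Pass by a Galilean transformation to the moving coordinate
$y=x-\hat q-\hat pr$, $0\leq r\leq\delta$. Then $g$ becomes a multiple of
$g_0$. Without the kinetic term its evolution would be multiplication by
$e^{-i\Theta_r}$, where
\[
\Theta_r(y)=\int_0^rV(\hat q+\hat ps+y)\,\dd s,\qquad
|\Theta_r'|+|\Theta_r''|\leq C(1+|y|)^{1/3}.
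\]
Hence $\|P^2e^{-i\Theta_r}g_0\|\leq C$, and by Duhamel's formula the kinetic
term changes the result by $O(\delta)$. Moreover, for some real $y_0$,
\begin{gather*}
\Theta_\delta(y)=\mathrm{const}+\beta\sin(y+y_0)+O\big(\delta(1+|y|)\big),\\
\beta=\delta\,(1+\hat q^2)^{1/6}\,
\frac{\sin(\hat p\delta/2)}{\hat p\delta/2}\in[c,C].
\end{gather*}
The vectors $e^{-i\beta\sin(y+y_0)}g_0$ with $\beta\in[c,C]$ form a compact
set disjoint from $\mathcal G$. Therefore $\Delta(e^{-i\delta H}g)\geq c_1$ for
large $t$, with a constant $c_1\in(0,1/2]$. On the event (\ref{event}) we
thus have
\[
c_1\leq2\Delta(\psi_t)+\Delta(\psi_{t+\delta})
+\|\psi_{t+\delta}-e^{-i\delta H}\psi_t\|,
\]
and this is trivially true also when $\Delta(\psi_t)>1/4$.

The last term tends to zero in mean square. Indeed, Theorem 1 and (\ref{ric})
give $\int_t^{t+\delta}\E\tau_r^4\,\dd r=O(t^{1/3})$. By (\ref{q}),
$\E|q_r-q_t|^2=O(t^{1/3})$ on this interval. Then (\ref{comp}) and
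(\ref{speed}) bound the mean square by $O(\delta t^{1/3})=O(t^{-1/6})$. Hence
$\E\Delta(\psi_t)^2+\E\Delta(\psi_{t+\delta})^2\geq c$ for arbitrarily large
$t$, with $c$ independent of $\psi_0$. Theorem 4 is proved.

\section{Appendix}

\noindent\textbf{1.} General existence theorems for equations such as
(\ref{lin}) and (\ref{post}) are discussed in \cite{MR}. We give a direct
construction, which also yields (\ref{en}) and (\ref{mom}).

Replace $Q$ in (\ref{lin}) by $\theta_n=n\tanh(x/n)$. We have
$|\theta_n|\leq|x|$, $|\theta_n'|\leq1$ and $|\theta_n-x|\leq x^2/n$, and each
higher derivative is bounded uniformly in $n$. Multiplication by $\theta_n$ is
bounded on $\operatorname{dom}H$ with its graph norm. So for
$\psi_0\in\mathrm D$ Picard iteration gives a solution $\chi^n$ in that space.
The Ito formula for $e^{itH}\chi_t^n$ gives $\|\chi_t^n\|_0=1$ and
\begin{align*}
\frac{\dd}{\dd t}\E_0(\chi^n|H\chi^n)&=\tfrac12\|\theta_n'\chi^n\|_0^2,\\
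\frac{\dd}{\dd t}\|H\chi^n\|_0^2
&=\|[H,\theta_n]\chi^n\|_0^2+\E_0\re(H\chi^n|\theta_n'^2\chi^n)\\
&\leq3\,\E_0(\chi^n|H\chi^n)+C .
\end{align*}
The inequality follows by integration by parts from $V\geq0$. In the same way
$Z=\|\theta_k^2\chi^n\|_0$ satisfies
\[
\frac{\dd}{\dd t}Z^2\leq4Z\,\|\theta_kP\chi^n\|_0,\qquad
\|\theta_kP\chi^n\|_0^2\leq2Z\,\|H\chi^n\|_0+C .
\]
Integrating and letting $k\to\infty$, we obtain the inequalities in
(\ref{en}) and (\ref{mom}) for $\chi^n$, uniformly in $n$. Next,
\begin{align*}
\frac{\dd}{\dd t}\|\chi^n-\chi^m\|_0^2
&=\E_0\re\big(\chi^n|(\theta_n-\theta_m)^2\chi^m\big)\\
&\leq(n^{-1}+m^{-1})^2\|Q^2\chi^n\|_0\|Q^2\chi^m\|_0 .
\end{align*}
So $\chi^n$ converges in $\|\cdot\|_0$, locally uniformly in time, to a
process $\chi$. The bounded sequences $H\chi^n$, $\theta_n\chi^n$ and
$\theta_n^2\chi^n$ converge weakly to $H\chi$, $Q\chi$ and $Q^2\chi$. Hence
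$\chi$ satisfies (\ref{lin}), (\ref{en}) and (\ref{mom}).

The squared norm of any solution with $\|H\chi_t\|_0+\|Q^2\chi_t\|_0$ locally
bounded is a nonnegative local martingale. Applied to a difference, this gives
uniqueness in that class. Since $\|\chi_t\|_0=1$, the process $\|\chi_t\|^2$
is a martingale and defines $\mathbf P$.

\medskip
\noindent\textbf{2.} Let $\{\mathrm H_j\}$ be the Hilbert scale of
$(P^2+Q^2)^{1/2}$. We use the Ito formula of \cite{KR}. Suppose that
$\dd\xi=u\,\dd t+v\,\dd Y$ in $\mathrm H_{-1}$ with $\xi_0\in\mathrm H$, and
that the progressive processes $\xi,u,v$ have locally square-integrable paths
in $\mathrm H_1,\mathrm H_{-1},\mathrm H$ respectively. Then $\xi$ is
continuous in $\mathrm H$ and
\[
\dd\|\xi\|^2=\big(2\re(\xi|u)+\|v\|^2\big)\,\dd t+2\re(\xi|v)\,\dd Y .
\]
If the three square integrals have finite means, the last term is a true
martingale.

In Section 4 we have $\mathrm D=\mathrm H_2$. The operators $A,Q,R,X$ applied
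to $\chi$ are bounded from $\mathrm H_j$ to $\mathrm H_{j-1}$ for $j=0,1,2$,
and $F$ is bounded on $\mathrm H_{\pm1}$. So the formula applies to all the
processes used there. For $Q\chi$ and $X\chi$ the means are finite by
(\ref{en}) and (\ref{mom}).

\medskip
\noindent\textbf{3.} Ingham's inequalities \cite{In} are as follows. Let the
real numbers $\lambda_j$ satisfy $|\lambda_j-\lambda_k|\geq\gamma$ for
$j\neq k$, and let $I$ be a bounded interval of length greater than
$2\pi/\gamma$. Then
\[
c\sum|\beta_j|^2\leq\int_I\Big|\sum\beta_je^{-i\lambda_js}\Big|^2\dd s
\leq C\sum|\beta_j|^2,
\]
where $c,C>0$ depend only on $\gamma$ and on the length of $I$.

\end{document}
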